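\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fb}{\overline{\mathbb{F}}_p}
\newcommand{\Kl}{\operatorname{Kl}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}

\begin{document}

\title{Divisible codes with almost linear dual distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $c$ be a power of the characteristic of $\F_q$. We prove that for every
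sufficiently large $n$ there is a $q$-ary linear code of length $n$ with all
weights divisible by $c$, with minimum distance $(1-1/q-o(1))n$, and with dual
distance at least $n/(\log n)^A$, where $A$ depends only on $q$ and $c$.
Duursma's upper bound for the dual distance of such a code thus has the right
order up to a power of $\log n$, also outside the four Gleason-Pierce cases.
For every finite field and every fixed $s$, we also obtain codes whose dual and
whose first $s$ coordinatewise powers all have dimension and minimum distance
$n/(\log n)^{O(1)}$. The codes come from a cyclic cover of a product of curves
that are defined over different fields.
\end{abstract}

\section{Introduction} \label{sec:int}

In \cite{DuuR}, \cite{DuuE}, Duursma derives the Mallows-Sloane bounds from
inequalities that do not assume self-duality. If all weights of a linear code
are divisible by $c$, and $d>c$, then
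\[
d+c\,d^\perp \leq n+c(c+1).
\]
Divisibility alone therefore limits the dual distance to about $n/c$. In the
Gleason-Pierce cases $(q,c)=(2,2),(2,4),(3,3),(4,2)$, there are self-dual codes
whose dual distance does grow linearly \cite{RaiSlo}. For the other pairs
$(q,c)$ this source of examples is missing, and it is not clear that a linear
bound is anywhere near the truth. For triply even binary codes, for instance,
Reed-Muller codes give $d^\perp$ of order $n^{1/3}$, and we know of no
construction in the literature that goes beyond order $n^{1/2}$.

We show that the order of the bound is correct up to a power of $\log n$
whenever $c$ is a power of the characteristic. For such $c$, and for every large
length, there are divisible codes with
\[
d=(1-1/q-o(1))\,n, \qquad d^\perp \geq n/(\log n)^{A(q,c)}
\]
(Theorem \ref{thm:main}). For all other $c$, a theorem of Ward gives
$d^\perp\leq 2$. The exponent of growth of the largest possible dual distance is
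thus known for all $q$ and $c$. We do not decide whether the logarithmic factor
can be removed.

The main step is to find codes over the prime field that have almost linear dual
distance and a $t$-th coordinatewise power of small rate, for any fixed $t$
(Theorem \ref{thm:small}). Codes on curves do this over large fields. Taking
traces keeps the dual distance, but it brings in products of Frobenius
conjugates, and these have high degree unless the conjugates are close to each
other. We use several curves at once, defined over different fields. By
Dirichlet's approximation theorem, any $t$ conjugates are close to each other on
one of the curves (Section \ref{sec:tr}).

The plain product of the curves has far too many points for its dual distance.
We repair this with an unramified cyclic cover of very large degree $\ell$. If
the Jacobians have no isogeny factor in common, then functions with poles of an
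order independent of $\ell$ separate any $\ell-1$ points of the cover
(Proposition \ref{prop:sep}). A cover with enough rational points exists when
$\ell$ divides the values at $T=-1$ of the zeta polynomials of the curves, and
we achieve this with curves of genus $O((\log \ell)^3)$
(Proposition \ref{prop:curves}).

Divisibility follows by puncturing (Section \ref{sec:div}). There we also obtain
codes whose dual and whose first few powers are all good up to a power of
$\log n$ (Theorem \ref{thm:pow}), and pure quantum codes of the same quality
with a transversal $T$ gate (Proposition \ref{prop:css}).

\section{Divisible codes and powers of codes} \label{sec:pre}

All codes are linear. We write $n$, $d$ and $d^\perp$ for the length, the minimum
distance and the dual minimum distance. Throughout, $p$ is a prime and $q$ is a
power of $p$. A code is divisible by $c$ if all its weights are.

\begin{thm}[\cite{DuuR}, \cite{DuuE}] \label{thm:duu}
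A code that is divisible by $c$ and has $d>c$ satisfies
$d+c\,d^\perp\leq n+c(c+1)$.
\end{thm}

(The condition $d>c$ excludes the binary even weight code.)

\begin{thm}[\cite{War}] \label{thm:ward}
If a $q$-ary code is divisible by an integer $c'$ prime to $p$, then it is
equivalent to a $c'$-fold replicated code, possibly with added zero coordinates.
\end{thm}

So $d^\perp\leq 2$ unless the divisor is a power of $p$. Our main result covers
all the remaining cases.

\begin{thm} \label{thm:main}
Let $q$ and $c$ be powers of $p$. There is a constant $A=A(q,c)$ such that, for
every sufficiently large $n$, there is a code of length $n$ over $\F_q$ that is
divisible by $c$ and has
\[
d \geq \Bigl(1-\frac1q\Bigr)n-O\Bigl(\frac{n}{\log n}\Bigr), \qquad
d^\perp \geq \frac{n}{(\log n)^A}.
\]
\end{thm}

The dimension is at least $d^\perp-1$, so the main term for $d$ is best possible
by the Plotkin bound.

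The product of two codes of the same length is the span of the coordinatewise
products of their words. Let $C^{*t}$ be the $t$-th power of $C$. Powers commute
with extension of the field, and they increase with $t$ if $C$ contains the
all-one word. Theorem \ref{thm:main} will be deduced from the following.

\begin{thm} \label{thm:small}
Let $p$, $t\geq1$ and $\varepsilon>0$ be given, and let $A=40\cdot 64^t+2$. For
every sufficiently large $m$, there is a code $C$ over $\F_p$ that contains the
all-one word and has
\[
n\leq m(\log m)^A, \qquad d^\perp\geq m, \qquad \dim C^{*t}\leq \varepsilon n .
\]
\end{thm}

When $q$ is large in terms of $t$, codes on curves have good powers and good
duals. This is the basis of arithmetic secret sharing \cite{CheCra}, \cite{CCX}.
It does not help for divisibility, since the support of a word $x$ is given by
$x^{q-1}$, and the relevant power grows with $q$. For a divisor $G$ on a curve of
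genus $g$, the usual estimates would need $\deg G>2g-2$ and
$(q-1)\deg G\leq n+2g-2$. For $q\geq3$ and large $g$ this contradicts the
Drinfeld-Vladut bound.

Over small fields, good multiplicative properties have been obtained by
concatenation: by Randriambololona \cite{Ran} for squares, by Golowich and
Guruswami \cite{GolGur} for transversal $CCZ$ gates, and by San-Jos\'e \cite{San}
for triorthogonal codes and higher levels. These families are asymptotically
good, which we do not claim for ours. But the parity checks of a fixed inner code
are dual words of bounded weight, so concatenation gives no dual distance.

\section{Zeta polynomials at $T=-1$} \label{sec:zeta}

Curves are smooth, projective and geometrically irreducible, unless stated
otherwise. The zeta polynomial $P(T)$ of a curve over $\F_q$ is the numerator of
its zeta function. The first lemma is a variant of Lang's construction of
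unramified abelian covers \cite{Ser}.

\begin{lem} \label{lem:lang}
Let $X$ be a curve over $\F_q$ with a rational point, and let $\ell$ be a
squarefree divisor of $P(-1)$. Over $\F_{q^2}$ there is a curve $\tX$ and an
unramified Galois cover $\tX\to X$ with group $\Z/\ell$, such that every point
above $X(\F_q)$ is rational over $\F_{q^2}$.
\end{lem}

\begin{pf}
Embed $X$ in its Jacobian $J$ by means of the rational point, and let $F$ be the
Frobenius endomorphism of $J$. Then $1+F$ is a separable isogeny of degree
$P(-1)$. If $(1+F)x\in J(\F_q)$ then $(F^2-1)x=0$, so that $x\in J(\F_{q^2})$.
In particular the kernel of $1+F$ consists of points over $\F_{q^2}$. It has a
subgroup $G$ with quotient $\Z/\ell$. Let $\tX$ be the pullback to $X$ of the
cover $J/G\to J$. It is geometrically irreducible, because the geometric
fundamental group of $X$ maps onto that of $J$.
\end{pf}

We need several curves of small genus for one and the same large $\ell$. Their
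zeta polynomials will be expressed in Kloosterman sums. Let $\psi$ be the
standard additive character of $\F_q$, and let
\[
\Kl(a)=\sum_{x\in\F_q^*}\psi(x+a/x)\in\Z[\zeta_p], \qquad a\in\F_q^* .
\]
For each prime $r\equiv1 \pmod{2p}$ fix a prime $\mathfrak r$ of $\Z[\zeta_p]$
above $r$. Its residue field is $\F_r$.

We use the following theorem of Deligne and Katz
\cite[4.1.1, 7.4.1, 7.4.3]{Kat}. On $\mathbb G_m$ over $\F_q$ there is a lisse
sheaf of free $\Z_r$-modules of rank two, on which the Frobenius at
$a\in\F_q^*$ has trace $-\Kl(a)$ and determinant $q$. Its determinant is
geometrically trivial. It is tame and unipotent at $0$, and it is totally wild
at $\infty$ with Swan conductor one.

The next lemma is a standard consequence. The monodromy group that it uses is
known from work of Gabber \cite[Chapter 12]{Kat} and, for odd $p$, from
\cite[Proposition 2.4]{Per}. We include the argument in order to cover all $p$.

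\begin{lem} \label{lem:kl}
Let $r\equiv1\pmod{2p}$ be prime and let $q\geq4r^6$. For each $u\in\F_r$, the
number of $a\in\F_q^*$ with $\Kl(a)\equiv u \pmod{\mathfrak r}$ lies between
$q/(3r)$ and $3q/r$. For $q$ large in terms of $p$, no complex number occurs more
than $12q^{5/6}$ times as a value of $\Kl$.
\end{lem}

\begin{pf}
Reduce the sheaf modulo $r$, and let $G\subset SL_2(\F_r)$ be its geometric
monodromy group. Reduction does not change the breaks at $\infty$. Since Swan
conductors are integers, both breaks are $1/2$ and $G$ acts irreducibly. Suppose
that inertia at $0$ acted trivially. The reduced sheaf would then be lisse on the
affine line, with Euler characteristic $2-1=1$. This is impossible, as
$H^0_c=H^2_c=0$. So $G$ contains an element of order $r$. An irreducible subgroup
of $SL_2(\F_r)$ with such an element is the whole group.

Let $Z$ be the corresponding $G$-cover of $\mathbb G_m$ over $\Fb$. It is tame
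at $0$ and its breaks at $\infty$ are at most $1/2$. The
Grothendieck-Ogg-Shafarevich formula gives
$\dim H^1_c(Z)\leq 1+|G|/2\leq r^3$. For each $\gamma\in GL_2(\F_r)$ of
determinant $q$ there is a twisted form $Z_\gamma$ of $Z$ over $\F_q$, whose
rational points above $a$ correspond to the $h\in G$ with
$h^{-1}{\rm Frob}_a h=\gamma$. By Weil's theorem,
\[
\bigl|\,|Z_\gamma(\F_q)|-q\,\bigr|\leq r^3\sqrt q\leq q/2 .
\]
The sum of $|Z_\gamma(\F_q)|$ over the $\gamma$ of trace $-u$ counts each of the
required $a$ exactly $|G|=r^3-r$ times. The number of these $\gamma$ is between
$r^2-r$ and $r^2+r$. Hence the number of $a$ is between $q/(2r+2)$ and
$3q/(2r-2)$, which proves the first claim. For the second, apply the first to a
prime $r\equiv1\pmod{2p}$ between $q^{1/6}/4$ and $q^{1/6}/2$.
\end{pf}

Let $\ell(R)$ be the product of the primes $r\leq R$ with $r\equiv1\pmod{2p}$.
By the prime number theorem for arithmetic progressions,
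$\log\ell(R)\sim R/\varphi(2p)$.

\begin{prop} \label{prop:curves}
Let $R$ be sufficiently large in terms of $p$ and $D$. Let $L$ be a multiple of
$2\cdot D!$ such that the numbers $q_j=p^{L/(2j)}$, for $j=1,\ldots,D$, are all
at least $R^{40}$. Then there are curves $X_j$ over $\F_{q_j}$, of a common genus
$g$ with $0<g<pR^3$, such that
\begin{enumerate}
\item the zeta polynomial $P_j$ of $X_j$ has $P_j(-1)$ divisible by $\ell(R)$;
\item the Jacobians satisfy $\Hom(J_i,J_j)=0$ over $\Fb$, for $i\neq j$.
\end{enumerate}
\end{prop}

\begin{pf}
We use fibre products of Artin-Schreier curves, as in \cite{GeeVlu}. Fix $\nu$
with $R^3\leq p^\nu<pR^3$. Assume that $X_1,\ldots,X_{j-1}$ have been chosen in
the way that follows, and write $q=q_j$. Let $v\mapsto(a_v,b_v)$ be an
$\F_p$-linear map $\F_p^\nu\to\F_q^2$ such that $a_vb_v\neq0$ for all $v\neq0$.
Let $X_j$ be the curve whose function field is generated over $\F_q(x)$ by the
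solutions of
\[
y_v^p-y_v=a_vx+b_v/x, \qquad v\in\F_p^\nu .
\]
For $v\neq0$ the right side has a simple pole, so this is a geometric extension
of degree $p^\nu$. The zeta polynomial is the product of the $L$-functions of the
nontrivial characters,
\begin{equation} \label{eq:P}
P_j(T)=\prod_{v\neq0}\bigl(1+\Kl(a_vb_v)T+qT^2\bigr),
\end{equation}
and the genus is $g=p^\nu-1$. We choose the linear map uniformly at random among
all linear maps. The implied constants below depend only on $p$ and $D$.

Fix a prime $r$ dividing $\ell(R)$. By Lemma \ref{lem:kl}, the pairs $(a,b)$ with
$ab\neq0$ and $\Kl(ab)\equiv q+1\pmod{\mathfrak r}$ have density at least
$1/(4R)$ in $\F_q^2$. Take one nonzero $v$ on each line through the origin of
$\F_p^\nu$. This gives at least $R^3/p$ pairs $(a_v,b_v)$, which are uniform and
pairwise independent. By Chebyshev's inequality, the probability that none of
them is of the above kind is at most $4p/R^2$. So, with probability $1-O(1/R)$,
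there is such a pair for every $r$. By (\ref{eq:P}) this gives claim 1.

Suppose that $\Hom(J_i,J_j)\neq0$ for some $i<j$. The two Jacobians then have a
common Frobenius eigenvalue over a finite extension of $\F_{p^{L/2}}$. Since
$q_i^{\,i}=q_j^{\,j}=p^{L/2}$, there are reciprocal zeros $\alpha$ of $P_i$ and
$\beta$ of $P_j$ such that $\alpha^i/\beta^j$ is a root of unity. By (\ref{eq:P})
this root of unity has degree at most $4(p-1)$ over $\mathbb Q$, which leaves
$O(1)$ choices for it. There are $O(R^3)$ choices for $i$ and $\alpha$. Hence
$\beta$ lies in a set of size $O(R^3)$ that is determined by the earlier curves,
and so does the Kloosterman sum $-(\beta+q/\beta)$.

Call $(a,b)$ bad if $ab=0$ or if $\Kl(ab)$ lies in the latter set. By
Lemma \ref{lem:kl}, the bad pairs have density $O(R^3q^{-1/6})$. The probability
that $(a_v,b_v)$ is bad for some $v\neq0$ is $O(R^6q^{-1/6})=O(R^{-2/3})$. For
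large $R$, some linear map therefore meets all the requirements. Finally,
$\Hom(J_i,J_j)=0$ implies $\Hom(J_j,J_i)=0$ by duality.
\end{pf}

\section{Cyclic covers of a product of curves} \label{sec:cov}

In this section the ground field is $\Fb$. Let $X_1,\ldots,X_D$ be curves of
genus $g>0$, with $D\geq2$, such that
\begin{equation} \label{eq:hom}
\Hom(J_i,J_j)=0 \quad\text{for } i\neq j .
\end{equation}
Let $\ell$ be prime to $p$, and let $\pi_j:\tX_j\to X_j$ be connected unramified
Galois covers with group $\Z/\ell$. Let $H\subset(\Z/\ell)^D$ be the subgroup of
elements with sum zero, and let
\[
Y=X_1\times\cdots\times X_D, \qquad \tY=(\tX_1\times\cdots\times\tX_D)/H .
\]
Then $\tY$ is smooth, projective and irreducible, and $\pi:\tY\to Y$ is an
unramified cyclic cover of degree $\ell$.

The quotient by $H$ is a geometric form of the balanced and lifted products of
\cite{BreEbe}, \cite{PanKal}. For $g=1$ it gives abelian varieties with a
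polarization of type $(1,\ldots,1,\ell)$, a type whose very ampleness is studied
in \cite{DHS}. The determinant argument in Lemma \ref{lem:span} is modelled on
the way Mukai \cite{Muk} plays translations against twists for vector bundles on
an abelian variety.

Fix a faithful character of $\Z/\ell$, and let $\tau_j$ be the corresponding
eigensheaf in $\pi_{j*}\cO$. It is a line bundle on $X_j$ of order exactly
$\ell$. For $\tau=\tau_1\boxtimes\cdots\boxtimes\tau_D$ we have
\begin{equation} \label{eq:tau}
\pi_*\cO_{\tY}=\bigoplus_{a\in\Z/\ell}\tau^a, \qquad \pi^*\tau\cong\cO_{\tY} .
\end{equation}
Let $N=N_1\boxtimes\cdots\boxtimes N_D$, where $N_j$ is a line bundle of degree
$2g$ on $X_j$. We use the same letter for a line bundle and its pullbacks. On
$X_j$, a line bundle of degree at least $2g$ is globally generated and has no
$H^1$. By (\ref{eq:tau}) and the K\"unneth formula,
\begin{equation} \label{eq:van}
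H^i(\tY,N^b)=0 \quad\text{for } i>0,\ b>0 .
\end{equation}

\begin{lem} \label{lem:span}
For every irreducible, possibly singular, curve $\Gamma\subset\tY$, the
restriction map $H^0(\tY,N^2)\to H^0(\Gamma,N^2)$ has rank at least $\ell$.
\end{lem}

\begin{pf}
We may replace $\Gamma$ by its normalization. It maps onto one of the factors of
$Y$, say by the finite flat map $h:\Gamma\to X_1$. Let
\[
Y'=X_2\times\cdots\times X_D, \qquad J'=J_2\times\cdots\times J_D,
\]
and write $N=N_1\boxtimes N'$ and $\tau=\tau_1\boxtimes\tau'$. We view the points
of $J'$, among them $\tau'$, as line bundles on $Y'$. Let $\cP$ be a Poincar\'e
bundle on $Y'\times J'$ that is trivial on $\{y\}\times J'$ for some point $y$.
Let $\cL$ be the pullback of $N\otimes\cP$ to $\tY\times J'$. Let $\theta$ denote
translation by $\tau'$ on the factor $J'$. By the seesaw principle,
$\theta^*\cP\cong\cP\otimes\tau'$. Since $\tau$ is trivial on $\tY$, it follows
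that
\begin{equation} \label{eq:shift}
\theta^*\cL\cong\cL\otimes\tau_1^{-1} .
\end{equation}

Let $\cW$ be the direct image of $\cL$ on $X_1\times J'$, and let $\cE$ be the
direct image on $X_1\times J'$ of the pullback of $\cL$ to $\Gamma\times J'$.
Both are vector bundles whose formation commutes with base change. For $\cW$ this
holds because the higher cohomology of the fibres vanishes, and for $\cE$ because
$h$ is finite and flat. The fibres at $(x,\alpha)$ are
\begin{align*}
\cW(x,\alpha)&=\bigoplus_{a\in\Z/\ell}(N_1\otimes\tau_1^a)|_x\otimes
   H^0(Y',N'\otimes\tau'^{\,a}\otimes\alpha), \\
\cE(x,\alpha)&=H^0(h^{-1}(x),N\otimes\alpha),
\end{align*}
where $h^{-1}(x)$ is the scheme-theoretic fibre. Restriction defines a map
$\cW\to\cE$. Let $\cM$ be its image and let $\rho$ be the rank of $\cM$. As
$N\otimes\alpha$ is globally generated, $\rho>0$.

We claim that $\ell$ divides $\rho$. An isomorphism (\ref{eq:shift}) induces
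compatible isomorphisms for $\cW$ and $\cE$, by the projection formula. Hence
$\theta^*\cM\cong\cM\otimes\tau_1^{-1}$. A coherent sheaf on the smooth variety
$X_1\times J'$ has a determinant line bundle, and we find
\[
\theta^*\det\cM\cong\det\cM\otimes\tau_1^{-\rho} .
\]
Let $\delta(\alpha)$ be the class of $\det\cM$ on $X_1\times\{\alpha\}$. The map
$\alpha\mapsto\delta(\alpha)\otimes\delta(0)^{-1}$ is a morphism $J'\to J_1$ that
preserves the origin. So it is a homomorphism, and it is zero by (\ref{eq:hom}).
Its value at $\tau'$ is $\tau_1^{-\rho}$. This proves the claim, and
$\rho\geq\ell$.

Choose $(x,\alpha)$ such that $\cW(x,\alpha)\to\cE(x,\alpha)$ has rank $\rho$.
Each $N_1\otimes\tau_1^a$ is globally generated, so $H^0(\tY,N\otimes\alpha)$
maps onto $\cW(x,\alpha)$. The composite map to $\cE(x,\alpha)$ factors through
$H^0(\Gamma,N\otimes\alpha)$. Thus the sections of $N\otimes\alpha$ on $\tY$
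restrict to a space of dimension at least $\ell$ on $\Gamma$. Multiply them by a
section of $N\otimes\alpha^{-1}$ that does not vanish identically on $\Gamma$.
\end{pf}

\begin{prop} \label{prop:sep}
Under assumption {\rm(\ref{eq:hom})}, any set $S$ of fewer than $\ell$ points of
$\tY$ imposes independent conditions on $H^0(\tY,N^{2D+2})$.
\end{prop}

\begin{pf}
The sections of $N^2$ that vanish on $S$ form a subspace of codimension less than
$\ell$. By Lemma \ref{lem:span}, their common zeros contain no curve. Choose
$s_1,\ldots,s_D$ in this subspace, such that $s_i$ does not vanish identically on
any component of positive dimension of the zero set of $s_1,\ldots,s_{i-1}$.
Their common zero scheme $Z$ is finite and contains $S$. Since $\tY$ is smooth of
dimension $D$, the Koszul complex of $s_1,\ldots,s_D$ resolves the ideal sheaf
$\mathcal I_Z$. After a twist with $N^{2D+2}$, the terms of the resolution are
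direct sums of copies of $N^2,N^4,\ldots,N^{2D}$. By (\ref{eq:van}),
\[
H^1(\tY,\mathcal I_Z\otimes N^{2D+2})=0 .
\]
So the restriction of sections of $N^{2D+2}$ to $Z$, and with it the restriction
to $S$, is surjective.
\end{pf}

\section{Trace codes with small powers} \label{sec:tr}

We prove Theorem \ref{thm:small}. Implied constants depend on $p$ and $t$. Let
$D=8^t$. Let $R$ be the least integer with $\ell(R)\geq m$, and let
$\ell=\ell(R)$. Then
\[
R=O(\log m), \qquad m\leq\ell\leq Rm .
\]
Let $L$ be the least multiple of $8\cdot D!$ with $p^{L/(2D)}\geq R^{40}$. For
$j=1,\ldots,D$, let
\[
M_j=L/j, \qquad q_j=p^{M_j/2} .
\]
Each $M_j$ is a multiple of $8$. We have $L=O(\log R)$, $q_j\geq R^{40}$ and
$q_j=O(R^{40D})$.

Take the curves $X_j$ of Proposition \ref{prop:curves}. Their genus is
$g=O(R^3)$, so they have $(1+o(1))q_j$ rational points by Weil's theorem. Choose
$O_j\in X_j(\F_{q_j})$ and let $\Sigma_j$ be the set of the other rational
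points. For large $m$,
\[
q_j/2\leq|\Sigma_j|\leq2q_j .
\]
Lemma \ref{lem:lang} gives covers $\pi_j:\tX_j\to X_j$ with group $\Z/\ell$. The
curve $\tX_j$, the group action and all points of
$\tilde\Sigma_j=\pi_j^{-1}(\Sigma_j)$ are defined over $\F_{p^{M_j}}$.

The variety $\tY$ of the previous section is defined over $K=\F_{p^L}$. Let
\[
\Omega=\pi^{-1}(\Sigma_1\times\cdots\times\Sigma_D)\subset\tY(K) .
\]
Take $N_j=\cO(2g\,O_j)$ and let $b=4g(D+1)$. The sections of $N^{2D+2}$ are the
functions on $\tY$ that have poles only above the $O_j$, of order at most $b$.
Evaluation on $\Omega$ of the functions that are defined over $K$ gives a code
$B\subset K^\Omega$. Our code is the trace code
\[
C=\Tr_{K/\F_p}(B)\subset\F_p^\Omega .
\]
It contains the all-one word. For large $m$ its length satisfies
\[
n=\ell\prod_{j=1}^D|\Sigma_j|=O\bigl(m\,R^{40D^2+1}\bigr),
\qquad n\leq m(\log m)^{40D^2+2} .
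\]
A word over $\F_p$ that is orthogonal to $C$ is orthogonal to $B$.
Proposition \ref{prop:sep} therefore gives $d^\perp\geq\ell\geq m$.

It remains to bound the dimension of $C^{*t}$. Let $\sigma$ be the map that
raises each coordinate to the $p$-th power. As in \cite{Ran}, we expand in
Frobenius conjugates and keep track of degrees. We have
$C\subset\sum_{0\leq s<L}\sigma^sB$, and hence
\begin{equation} \label{eq:sum}
C^{*t}\otimes K\subset
\sum_{0\leq s_1,\ldots,s_t<L}(\sigma^{s_1}B)*\cdots*(\sigma^{s_t}B) .
\end{equation}

\begin{lem} \label{lem:dir}
Each term in the sum {\rm(\ref{eq:sum})} has dimension at most $4tbR^{-20}n$.
\end{lem}

\begin{pf}
By Dirichlet's theorem on simultaneous approximation, there is an integer $j$
with $1\leq j\leq 8^t=D$ such that each of the $t$ numbers $js_i/L=s_i/M_j$ is
within $1/8$ of an integer. Thus
\begin{equation} \label{eq:close}
s_i\equiv e_i-M_j/8 \pmod{M_j}, \qquad 0\leq e_i\leq M_j/4 .
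\end{equation}

For $a\geq0$, let $E(a)\subset K^{\tilde\Sigma_j}$ be the code obtained by
evaluating the functions on $\tX_j$ over $K$ with pole divisor at most
$a\,\pi_j^*O_j$. Then
\[
\dim E(a)\leq\ell a+1, \quad E(a)*E(a')\subset E(a+a'), \quad
\sigma^eE(a)\subset E(p^ea).
\]
The curve, the divisor and the points are defined over $\F_{p^{M_j}}$. So $E(a)$
has a basis over that field, and
\[
\sigma^{M_j}E(a)=E(a) .
\]

Partition $\Omega$ into the fibres of the projection to
$\prod_{i\neq j}\Sigma_i$. Given a fibre, choose points $P_i\in\tilde\Sigma_i$
above its coordinates, for $i\neq j$. The map $\tX_j\to\tY$ that sends $P$ to the
class of $(P_1,\ldots,P,\ldots,P_D)$ is a bijection from $\tilde\Sigma_j$ onto
the fibre. Under this bijection, the restriction of $B$ to the fibre is contained
in $E(b)$. By (\ref{eq:close}), and since $p^{M_j/4}=\sqrt{q_j}$, the restriction
of $(\sigma^{s_1}B)*\cdots*(\sigma^{s_t}B)$ is contained in
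\[
\sigma^{-M_j/8}\bigl(E(p^{e_1}b)*\cdots*E(p^{e_t}b)\bigr)
\subset\sigma^{-M_j/8}E(tb\sqrt{q_j}) .
\]
This space has dimension at most $2\ell tb\sqrt{q_j}$, and the fibre has at least
$\ell q_j/2$ points. The ratio is at most $4tb/\sqrt{q_j}\leq4tbR^{-20}$. Now sum
over the fibres.
\end{pf}

There are $L^t=O((\log R)^t)$ terms in (\ref{eq:sum}), and $b=O(R^3)$. Therefore
\[
\dim C^{*t}=O\bigl((\log R)^tR^{-17}n\bigr),
\]
which is less than $\varepsilon n$ for large $m$. This completes the proof of
Theorem \ref{thm:small}.

\section{From small powers to divisible weights} \label{sec:div}

Fix $e\geq1$ and let $\mu=p^{e-1}$. Let $\omega:\F_p\to\Z/p^e$ be the
Teichm\"uller lift, given by $\omega(x)=\tilde x^{\mu}$ for any lift $\tilde x$
of $x$. It is multiplicative, with $\omega(0)=0$ and $\omega(1)=1$. For a code
$U\subset\F_p^n$, let $\Lambda(U)$ be the subgroup of $(\Z/p^e)^n$ generated by
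the coordinatewise lifts $\omega(u)$ of the words $u\in U$.

\begin{lem} \label{lem:teich}
The group $\Lambda(U)$ can be generated by $\sum_{i=0}^{e-1}\dim U^{*\mu^i}$
elements.
\end{lem}

\begin{pf}
For $u,v\in U$,
\[
\omega(u+v)=(\omega(u)+\omega(v))^\mu
=\omega(u)+\omega(v)+\sum_{0<i<\mu}{\mu\choose i}\omega(u^iv^{\mu-i}),
\]
and the binomial coefficients are divisible by $p$. Every word of $U$ is a sum of
basis words. So $\Lambda(U)$ is contained in the sum of $p\,\Lambda(U^{*\mu})$
and a group with $\dim U$ generators. After $e$ applications of this,
$\Lambda(U)$ is contained in an abelian group with the stated number of
generators. A subgroup needs no more generators.
\end{pf}

We use Olson's theorem \cite{Ols}: a sequence of more than $(p^e-1)\kappa$
elements of $(\Z/p^e)^\kappa$ has a nonempty subsequence with sum zero.

\begin{thm} \label{thm:pow}
Let $p$, $e\geq1$ and $s\geq1$ be given. There is a constant $A$ such that, for
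every sufficiently large $m$, there is a code $C$ over $\F_p$ of length
$n\leq m(\log m)^A$ that contains the all-one word and has the following
properties.
\begin{enumerate}
\item $C^{*s}\subset C^\perp$ and $d^\perp\geq m$.
\item $C\otimes\F_q$ is divisible by $p^e$, for every power $q\leq s+2$ of $p$.
\end{enumerate}
In particular, the codes $C,C^{*2},\ldots,C^{*s}$ and $C^\perp$ all have
dimension at least $m-1$ and minimum distance at least $m$, over $\F_p$ and over
every extension field.
\end{thm}

\begin{pf}
Let $C_0$, of length $n_0$, be the code of Theorem \ref{thm:small} for
$t=(s+1)\mu^{e-1}$ and $\varepsilon=1/(2ep^e)$. Let $U=C_0^{*(s+1)}$. By
Lemma \ref{lem:teich}, the group $\Lambda(U)$ is generated by the rows of a
matrix with $\kappa\leq e\varepsilon n_0$ rows. Let $S$ be a maximal set of
columns with sum zero. By Olson's theorem at most $(p^e-1)\kappa<n_0/2$ columns
lie outside $S$. So $S$ is nonempty, and
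\begin{equation} \label{eq:zero}
\sum_{i\in S}\omega(u_i)=0 \text{ in } \Z/p^e, \quad\text{for all } u\in U .
\end{equation}
Let $C$ be the code $C_0$ punctured outside $S$. Puncturing does not lower the
dual distance. Reduction of (\ref{eq:zero}) modulo $p$ shows that $C^{*s}$ is
orthogonal to $C$. This proves claim 1.

Let $x\in C_0\otimes\F_q$, with $q-1\leq s+1$. The word $u=x^{q-1}$ lies in
$(U\otimes\F_q)\cap\F_p^{n_0}=U$. It is one on the support of $x$ and zero
elsewhere. For this word, the sum in (\ref{eq:zero}) is the weight of $x$ on $S$.
This proves claim 2. The last statement follows from
$C\subset C^{*2}\subset\cdots\subset C^{*s}\subset C^\perp$ and
$\dim C\geq d^\perp-1$.
\end{pf}

\noindent{\em Proof of Theorem \ref{thm:main}.}
We may assume $c=p^e$ with $e\geq1$. Let $A_0$ be the constant of
Theorem \ref{thm:pow} for $s=q$, and let
$m=\lfloor n/(\log n)^{2A_0+1}\rfloor$. There is a code over $\F_q$ that is
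divisible by $c$, with length $n_1\leq m(\log n)^{A_0}$ and dual distance at
least $m$.

We first adjust the length. The direct sum of $\lceil n/n_1\rceil$ copies of the
code is too long by fewer than $n_1$ coordinates. Remove the excess by
shortening, evenly over the copies. Each copy loses at most
\[
n_1^2/n+1\leq m/\log n+1\leq m/2
\]
coordinates. Shortening keeps the divisibility, and it lowers the dual distance
of a copy by at most the number of coordinates removed. We obtain a code $C_1$ of
length $n$ that is divisible by $c$ and has dual distance greater than
$h=\lfloor m/2\rfloor-1$.

Next we pass to a random subcode. Any $h$ coordinates of a uniformly chosen word
of $C_1$ are independent and uniform. Let $\eta=1/\log n$ and
$z=\lceil(1+\eta)n/q\rceil+h$. By Markov's inequality for the number of $h$-sets
of zeros, the probability that the word has $z$ or more zeros is at most
\[
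{n\choose h}q^{-h}\Big/{z\choose h}
\leq\Bigl(\frac{n}{q(z-h)}\Bigr)^h\leq(1+\eta)^{-h}\leq\exp(-\eta h/2) .
\]
Let $k=\lfloor\eta h/(4\log q)\rfloor$, and let $C$ be spanned by $k$ independent
uniform words of $C_1$. Each of their $q^k-1$ nontrivial combinations is uniform.
Except with probability at most $\exp(-\eta h/4)$, the code $C$ therefore has
dimension $k$ and
\[
d>n-z=(1-1/q)n-O(n/\log n) .
\]

Let $w=\lfloor k/(2\log_q(qn))\rfloor$, so that $w\leq h$. There are at most
$(qn)^w\leq q^{k/2}$ nonzero words of weight at most $w$. None of them is
orthogonal to $C_1$, so each is orthogonal to $C$ with probability $q^{-k}$.
Except with probability at most $q^{-k/2}$, we have $d^\perp>w$. For large $n$
both conclusions hold for some $C$, and $w\geq n/(\log n)^{2A_0+4}$.
\hfill$\square$\par\medskip

A stabilizer code is pure of distance at least $\delta$ if every nontrivial Pauli
operator that commutes with the stabilizer, including the stabilizer elements
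themselves, has weight at least $\delta$. Concatenation with a fixed redundant
inner code produces stabilizer elements of bounded weight. The usual puncturing
construction for divisible codes (see \cite{BraHaa}, \cite{HasHaa}) turns
Theorem \ref{thm:main} into pure codes. The case $e=3$ below is the $T$ gate.

\begin{prop} \label{prop:css}
Let $e\geq1$ and $Z_e={\rm diag}(1,\exp(2\pi i/2^e))$. There is a constant $A$
such that, for all large $n$ and $k=\lfloor n/(2(\log n)^A)\rfloor$, there is a
pure $[[n-k,k,\geq k]]$ CSS code on qubits for which $Z_e^{-1}$ on every physical
qubit acts as $Z_e$ on every logical qubit.
\end{prop}

\begin{pf}
Take the binary code $C$ and the constant $A\geq1$ of Theorem \ref{thm:main} for
$c=2^e$. Then $d,d^\perp\geq2k$. Let $C'$ and $C''$ be the codes obtained by
puncturing and by shortening at the first $k$ coordinates. These coordinates are
independent on $C$, and they identify $C'/C''$ with $\F_2^k$. Encode
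$x\in\F_2^k$ as the uniform superposition over its coset. All words in the coset
have weight congruent to $-{\rm wt}(x)$ modulo $2^e$, which gives the action of
the gate. A Pauli operator that commutes with the stabilizer has its $X$-part in
$C'$ and its $Z$-part in the dual of $C''$. These are $C$ and $C^\perp$ punctured
at $k$ coordinates, and both have minimum distance at least $k$.
\end{pf}

The logarithmic factor in Theorem \ref{thm:small} comes from the number of points
that we use on the base $Y$. The genus of the base curves has to grow with
$\ell$ if their fields are kept fixed, so the factor cannot be made bounded by a
better choice of parameters. We leave open whether for every $q$, and every power
$c$ of $p$, there are codes divisible by $c$ whose dual distance is linear in $n$.

\begin{thebibliography}{99}

\bibitem{BraHaa} S.~Bravyi and J.~Haah. Magic-state distillation with low
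overhead. {\em Phys. Rev. A}, 86:052329, 2012.

\bibitem{BreEbe} N.~P. Breuckmann and J.~N. Eberhardt. Balanced product quantum
codes. {\em IEEE Trans. Inform. Theory}, 67:6653--6674, 2021.

\bibitem{CCX} I.~Cascudo, R.~Cramer, and C.~Xing. Torsion limits and
Riemann-Roch systems for function fields and applications. {\em IEEE Trans.
Inform. Theory}, 60:3871--3888, 2014.

\bibitem{CheCra} H.~Chen and R.~Cramer. Algebraic geometric secret sharing
schemes and secure multi-party computations over small fields. In {\em CRYPTO
2006}, LNCS 4117, pages 521--536. Springer, 2006.

\bibitem{DHS} O.~Debarre, K.~Hulek, and J.~Spandaw. Very ample linear systems on
abelian varieties. {\em Math. Ann.}, 300:181--202, 1994.

\bibitem{DuuE} I.~Duursma. Extremal weight enumerators and ultraspherical
polynomials. {\em Discrete Math.}, 268:103--127, 2003.

\bibitem{DuuR} I.~Duursma. Results on zeta functions for codes.
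arXiv:math/0302172, 2003.

\bibitem{GeeVlu} G.~van der Geer and M.~van der Vlugt. Fibre products of
Artin-Schreier curves and generalized Hamming weights of codes. {\em J. Combin.
Theory Ser. A}, 70:337--348, 1995.

\bibitem{GolGur} L.~Golowich and V.~Guruswami. Asymptotically good quantum codes
with transversal non-Clifford gates. arXiv:2408.09254, 2024.

\bibitem{HasHaa} M.~B. Hastings and J.~Haah. Distillation with sublogarithmic
overhead. {\em Phys. Rev. Lett.}, 120:050504, 2018.

\bibitem{Kat} N.~M. Katz. {\em Gauss Sums, Kloosterman Sums, and Monodromy
Groups}. Ann. of Math. Studies 116. Princeton University Press, 1988.

\bibitem{Muk} S.~Mukai. Semi-homogeneous vector bundles on an abelian variety.
{\em J. Math. Kyoto Univ.}, 18:239--272, 1978.

\bibitem{Ols} J.~E. Olson. A combinatorial problem on finite abelian groups, I.
{\em J. Number Theory}, 1:8--10, 1969.

\bibitem{PanKal} P.~Panteleev and G.~Kalachev. Quantum LDPC codes with almost
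linear minimum distance. {\em IEEE Trans. Inform. Theory}, 68:213--229, 2022.

\bibitem{Per} C.~Perret-Gentil. Integral monodromy groups of Kloosterman
sheaves. {\em Mathematika}, 64:652--678, 2018. arXiv:1609.09628.

\bibitem{RaiSlo} E.~M. Rains and N.~J.~A. Sloane. Self-dual codes. In
{\em Handbook of Coding Theory}, pages 177--294. Elsevier, 1998.

\bibitem{Ran} H.~Randriambololona. Asymptotically good binary linear codes with
asymptotically good self-intersection spans. {\em IEEE Trans. Inform. Theory},
59:3038--3045, 2013.

\bibitem{San} R.~San-Jos\'e. Asymptotically good binary triorthogonal codes and
higher-level transversal gates. arXiv:2609.08203, 2026.

\bibitem{Ser} J.-P. Serre. {\em Algebraic Groups and Class Fields}. Graduate
Texts in Mathematics 117. Springer, 1988.

\bibitem{War} H.~N. Ward. Divisible codes. {\em Arch. Math. (Basel)},
36:485--494, 1981.

\end{thebibliography}

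\end{document}
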